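# Safe Action Spaces on the Constraint Manifold: Worst-Case Dimension under Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe action space converts the actions of a learning agent into controls that respect the constraints. For a control-affine system with $U$ inputs and $L$ equality constraints of full rank, the safe controls at each state have $r=U-L$ degrees of freedom. The ATACOM method describes them by $r$ action coordinates. Its authors note that a continuous choice of these coordinates may not exist, and they leave this case open. We show that the cost of continuity can be much larger than the one extra coordinate suggested by the Hairy Ball Theorem.

For $L<U/2$ and $U\notin\{4,8\}$, no dimension can be saved in the worst case. We give a controllable linear system with quadratic constraints on which, with fewer than $U$ action coordinates, every continuous goal-conditioned policy gives two opposite safe goals the same action at some state. This holds however the actions are converted into controls. For $L<U/2$ and $U\in\{4,8\}$, exactly one dimension can be saved. We also prove, without a rate, that for each fixed $r\ge2$ the worst-case dimension tends to infinity with $L$. For suitable $U$ and $L$, both effects occur for fully actuated robots that track a moving target.

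**Index Terms:** Safe Reinforcement Learning, Constraint Manifold, Equality Constraints, Lower Bounds

## I. Introduction

A robot that learns from real interactions must satisfy its constraints while it explores. Many of these constraints are equalities: a tool stays on a surface, a load stays at rest, or an end-effector follows a target. Each equality removes one degree of freedom from the control. It is natural to expect that it also removes one coordinate from the agent's action.

The method Acting on the TAngent Space of the COnstraint Manifold (ATACOM) of Liu et al. [1], [2] works this way. It computes a basis of the safe control directions and lets the agent choose the coefficients. For inequality constraints, [1] constructs a basis that varies continuously with the state, using a reference matrix. For equality constraints, [1, Sec. VI-C] observes that the 2-sphere has no continuous basis and leaves the choice of the reference matrix to future work.

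On the sphere, one redundant action coordinate solves the problem. One might therefore hope to complete the method with $r+1$ coordinates, or at least with a number that depends only on $r$. We show that neither is possible for general control-affine systems.

Call an action space *lossless* if a continuous policy can use it to reproduce every requested safe control direction. Let $m^*(U,L)$ be the worst-case dimension of such a space under the rank assumption of [1]. Our contributions are the following.

1. We determine the worst case exactly for $1\le L<U/2$:
$$m^*(U,L)=\begin{cases}U-1,& U\in\{4,8\},\\ U,&\text{otherwise.}\end{cases}$$
2. We prove that $m^*(r+L,L)\to\infty$ as $L\to\infty$, for every fixed $r\ge2$. For $r=1$, one action always suffices.
3. We show that the lower bounds also exclude approximation. Below them, the worst-case tracking error is at least that of applying no tangential control.
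4. We realize these bounds on controllable linear systems. For suitable dimensions, we extend them to fully actuated robots with moving targets and obtain a bound for cable-suspended loads.

Section II reviews related work, and Section III states the tools and the problem. Section IV proves the lower bounds. Section V gives the matching constructions. Extensions and conclusions follow in Sections VI and VII.

## II. Related Work

Byrd and Schnabel [4] showed that a null-space basis cannot in general depend continuously on the matrix. Rheinboldt [5] gave the local construction used in [1]. A recent extension of ATACOM [3] again mentions the hairy ball obstruction and treats it as an edge case. The nonexistence of a basis gives a lower bound of $r+1$ for linear action spaces. For a fully actuated first-order system with a static constraint, nothing larger is true, because a stably trivial tangent bundle becomes trivial after adding one line [6, Lemma 3.5]. This argument fails when the constraint manifold has dimension greater than $r$.

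For linear action spaces, the question is how many sections are needed to span a vector bundle. This is a classical problem [7], and [8] gives recent results. The standard lower bounds use Stiefel–Whitney or Segre classes. These vanish here, since the kernel of a full-rank Jacobian is stably trivial. Stably trivial bundles have been studied through their trivial summands [9], [10] and the number of lines that must be added to trivialize them [11]. Needing two added lines implies needing $r+2$ spanning sections. This implication does not directly extend to larger numbers, because a complementary bundle need not be trivial.

Our invariant is the Conner–Floyd co-index [12] of a sphere bundle, plus one; see also [13]. The antipodal argument that turns it into an error bound is standard in nonlinear approximation [14]. Theorem 3 uses methods from the vector field problem [15]–[18], and its case $L=1$ is a form of the Hopf invariant one theorem. Passing from odd maps to stable maps into projective spaces is also an established technique [19]. Theorem 4 combines McGibbon's extension [21] of Miller's theorem [20] with a compactness argument in the style of Sullivan [22]. We do not know of an earlier proof of Theorem 3 for general $L$, or of Theorem 4, even for linear action spaces.

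## III. Preliminaries and Problem Statement

**a) Stunted Projective Spaces:** All homology and cohomology has coefficients in $\mathbb F_2$. We write $\xi$ for the tautological line bundle over a real projective space, $x=w_1(\xi)$, and $\iota$ for the top cohomology class of a sphere. The space $P_a^b=\mathbb{RP}^b/\mathbb{RP}^{a-1}$, with $P_0^b=\mathbb{RP}^b_+$, is the Thom space of $a\xi$ over $\mathbb{RP}^{b-a}$. Its reduced cohomology has one generator $y_j$ in each degree $a\le j\le b$, and
$$Sq^i y_j=\binom ji y_{i+j}.\tag{1}$$

A *stable map* is a map of suspension spectra. We use Atiyah duality [18]: if $\zeta$ is a bundle over a closed manifold with tangent bundle $\tau$, then the Thom spectra of $\zeta$ and $-\zeta-\tau$ are Spanier–Whitehead dual.

For $n=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, let $\rho(n)=8a+2^b$.

**Theorem 1 (Adams [17]; see [15], [18] for this form).** *Let $n$ be even and $1\le k\le n$. If a stable map $S^{n-1}\to P_{n-k}^{n-1}$ has odd degree on the top cell, then $k\le\rho(n)$.*

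The usual statement assumes degree one. The two forms are equivalent, since the covering $S^{n-1}\to\mathbb{RP}^{n-1}$ has degree two.

**b) Completion:** For a simplicial set $K$, let $RK$ be the simplicial set of formal $\mathbb F_2$-affine combinations of its simplices. The 2-completion $\widehat K$ of Bousfield and Kan [23] is a Kan complex that depends functorially on $K$. Its $n$-simplices are the families of maps
$$\Delta^n\times\Delta^j\to R^{j+1}K,\qquad j\ge0,\tag{2}$$
that commute with the cosimplicial operators. If $K$ is finite and simply connected, then $K\to\widehat K$ is an $\mathbb F_2$-homology isomorphism. Moreover, $\widehat K$ is then connected and is a direct factor of the profinite completion of $K$.

**Theorem 2 (McGibbon [21]).** *Let $Z$ be a connected infinite loop space with torsion fundamental group, and let $K$ be a finite nilpotent complex. The space of based maps from $Z$ to the profinite completion of $K$ is weakly contractible.*

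We also use a standard *lifting property* for the group $C_2$ of order two. Let $Y\to Y'$ be an equivariant map of Kan complexes that is a weak equivalence. Then every equivariant map from a free $C_2$-simplicial set to $Y'$ lifts to $Y$ up to equivariant homotopy.

**c) Problem Statement:** Consider the constrained system
$$\dot s=f(s)+G(s)u,\qquad l(s)=0,\tag{3}$$
where $s\in\mathcal S$, $u\in\mathbb R^U$, the maps $f$ and $G$ are locally Lipschitz, and $l:\mathcal S\to\mathbb R^L$ is $C^1$. Throughout, $1\le L<U$ and $r=U-L$. The constraint manifold $\mathcal M=\{s\in\mathcal S:l(s)=0\}$ is nonempty. We set $J(s)=Dl(s)G(s)$.

**Assumption 1.** $J(s)$ has rank $L$ for every $s\in\mathcal M$.

The controls that keep $\dot l=0$ are $u_0(s)+\ker J(s)$, where $u_0=-J^\dagger Dl\,f$ compensates for the drift.

**Definition 1.** A *safe action space of dimension $m$* consists of a set $\mathcal A\subset\mathbb R^m$ and a map $\Phi$ on $\mathcal M\times\mathcal A$ with $\Phi(s,a)\in\ker J(s)$. The applied control is $u_0(s)+\Phi(s,a)$. The space is *linear* if $\Phi(s,a)=B(s)a$ with $B$ continuous.

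A *tracking policy* is a continuous map $\pi(s,v)\in\mathcal A$, defined for $s\in\mathcal M$ and goals $v\in\ker J(s)$ with $\|v\|\le1$. Its *error* is
$$\sup_{s,v}\|\Phi(s,\pi(s,v))-v\|.$$
The action space is *lossless* if some tracking policy has error zero.

No regularity of a general $\Phi$ is assumed. The trivial choice $\Phi=0$ has error one. The radius of the goal ball is only a normalization: all arguments apply to any positive radius, with the error scaled accordingly.

We define $m^*(U,L)$ as the least $m$ such that every system (3) satisfying Assumption 1 has a lossless safe action space of dimension $m$.

## IV. Methods

We first reduce the problem to the existence of an odd map. We then give a linear system whose constraint Jacobian takes every orthonormal value. The two lower bounds follow from different obstructions to odd maps for this system.

### A. The Index of a Constraint

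**Definition 2.** Let $J$ be a continuous family of $L\times U$ matrices of rank $L$ over a nonempty space $X$. Its *index* $\nu(J)$ is the least $m$ for which there is a continuous map
$$h:\{(b,v):b\in X,\ 0\ne v\in\ker J(b)\}\to\mathbb R^m\setminus\{0\}$$
with $h(b,-v)=-h(b,v)$.

The index depends only on the isomorphism class of the bundle $\ker J$, and it cannot increase under restriction or pullback. The Borsuk–Ulam theorem on one fiber gives $\nu(J)\ge r$. The choice $h(b,v)=v$ gives $\nu(J)\le U$.

**Lemma 1.** *Consider (3) under Assumption 1, and let $m<\nu(J)$.*

*(a) For every safe action space of dimension $m$ and every tracking policy, there are $s\in\mathcal M$ and a unit vector $v\in\ker J(s)$ with $\pi(s,v)=\pi(s,-v)$. The error is therefore at least one.*

*(b) Every continuous $B:\mathcal M\to\mathbb R^{U\times m}$ with $JB=0$ has rank less than $r$ at some state.*

*Proof.* For (a), the odd map $\pi(s,v/\|v\|)-\pi(s,-v/\|v\|)$ must have a zero. Two opposite unit goals then produce the same output $w$, and $\|w-v\|+\|w+v\|\ge2$.

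For (b), the odd map $B(s)^\top v$ must have a zero. Some nonzero $v\in\ker J(s)$ is then orthogonal to the range of $B(s)$. ∎

**Remark 1.** Part (b) makes no assumption on the policy. In a linear action space of dimension below $\nu(J)$, some safe direction is unavailable at some state, even to discontinuous or stochastic policies.

### B. A Linear System with Quadratic Constraints

Let $V(U,L)=\{A\in\mathbb R^{L\times U}:AA^\top=I\}$ be the Stiefel manifold. We write $\nu(U,L)$ for the index of the family $J(A)=A$ over it. Restricting to block matrices $\operatorname{diag}(A,1)$ gives
$$\nu(U+1,L+1)\ge\nu(U,L).\tag{4}$$

Define a system $\Sigma_{U,L}$ whose state is a matrix $A$ with rows $A_1,\dots,A_L\in\mathbb R^U$. Its dynamics are
$$\dot A_i=A_{i+1}-A_{i-1},\qquad A_0:=0,\quad A_{L+1}:=u.\tag{5}$$
The state space is $\mathcal S=\{A:\|AA^\top-I\|_F\le\frac12\}$, and the constraints are
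$$l_i=\langle A_i,A_L\rangle\quad(i<L),\qquad l_L=\tfrac12(\|A_L\|^2-1).\tag{6}$$
After a linear change of coordinates and linear feedback, (5) is a chain of $L$ integrators in $\mathbb R^U$. It is therefore controllable.

**Lemma 2.** *The system $\Sigma_{U,L}$ satisfies Assumption 1. Its constraint manifold is compact and invariant under all safe controls, and its index is at least $\nu(U,L)$.*

*Proof.* The control enters $\dot l_i$ through the term $\langle A_i,u\rangle$. Hence $J(A)=A$, which has rank $L$ on the compact set $\mathcal S$.

Write (5) as $\dot A=\Omega A+e_Lu^\top$ with $\Omega$ skew-symmetric. Safe controls keep $l=0$, which means $AA^\top=\operatorname{diag}(\Gamma,1)$. The block $\Gamma$ then satisfies $\dot\Gamma=\Omega'\Gamma-\Gamma\Omega'$, where $\Omega'$ is the leading block of $\Omega$ of size $L-1$. Thus $\|\Gamma-I\|_F$ is constant, and $\mathcal M$ is invariant.

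The index bound follows from $V(U,L)\subset\mathcal M$. ∎

**Example 1.** For $L=1$, the system is a velocity-controlled point on a sphere, as in [1]. For $L=2$, the states in $V(U,2)$ describe a mass on a spring that must move on the unit sphere at unit speed.

### C. From Odd Maps to Stable Maps

The map $h$ in Definition 2 is arbitrary, so we cannot compute with it directly. The next lemma extracts from it a stable map whose effect in one degree is independent of $h$.

**Lemma 3.** *Let $X$ be a finite pointed CW complex of dimension at most $U-1$. Let $A:X\to V(U,L)$ be continuous, with first row $A_1:X\to S^{U-1}$. If $\nu(A)\le U-1$, then there is a stable map*
$$g:X\to P_{L-1}^{U-1}\qquad\text{with}\qquad g^*y_{U-1}=A_1^*\iota.$$

*Proof.* Choose $h$ as in Definition 2, with values in $\mathbb R^{U-1}$. Replace it by $\|v\|h(b,v/\|v\|)$, so that it extends continuously by zero at $v=0$. Put $N=U+L-1$.

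*Step 1: A difference class.* For $(b,u)\in X\times S^{U-1}$, define two vectors in $\mathbb R^N$:
$$\sigma_0(b,u)=(u,0),\qquad \sigma_1(b,u)=\Big(A(b)u,\ h\big(b,\,u-A(b)^\top A(b)u\big)\Big).$$
Both are odd in $u$, and neither vanishes. Indeed, if $A(b)u=0$, the second block of $\sigma_1$ is $h(b,u)\ne0$. They are therefore nowhere-zero sections of $N\xi$ over $X\times\mathbb{RP}^{U-1}$.

The section $\sigma_t=(1-t)\sigma_0+t\sigma_1$ over $X\times\mathbb{RP}^{U-1}\times[0,1]$ is nonzero at $t=0,1$. Its relative Euler class is the suspension of a class
$$\delta\in H^{N-1}(X\times\mathbb{RP}^{U-1}),$$
which we call the *difference class* of the two sections.

*Step 2: Duality.* Choose a bundle $\zeta$ over $\mathbb{RP}^{U-1}$ and a trivialization $N\xi\oplus\zeta\cong\mathbb R^M$. For $\eta$ in the unit disk of $\zeta$ over $[u]$, consider
$$(b,t,\eta)\mapsto\sigma_t(b,[u])+\eta\in\mathbb R^M.$$
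This is bounded away from zero when $t\in\{0,1\}$ or $\|\eta\|=1$. Collapsing the complement of a small ball gives a map
$$\Theta:X_+\wedge\Sigma\operatorname{Th}(\zeta)\to S^M.$$
Thom classes are multiplicative. Hence $\Theta^*\iota$ corresponds to $\delta$ under the suspension and Thom isomorphisms.

The tangent bundle $\tau$ of $\mathbb{RP}^{U-1}$ satisfies $\tau+1=U\xi$, so
$$-\zeta-\tau=(L-1)\xi+1-M.$$
Atiyah duality therefore provides a duality map
$$\varepsilon:P_{L-1}^{N-1}\wedge\Sigma\operatorname{Th}(\zeta)\to S^M,$$
and $\Theta=\varepsilon\circ(g\wedge\mathrm{id})$ for some stable map $g:X_+\to P_{L-1}^{N-1}$.

The pairing induced by $\varepsilon$ is perfect, and each nonzero cohomology group of either factor has dimension one. So $\varepsilon^*\iota$ corresponds to $\sum_jy_j\otimes x^{N-1-j}$. We obtain
$$\delta=\sum_{j=L-1}^{N-1}(g^*y_j)\,x^{N-1-j}.\tag{7}$$

*Step 3: Restriction to the row space.* Define
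$$\kappa:X\times\mathbb{RP}^{L-1}\to X\times\mathbb{RP}^{U-1},\qquad\kappa(b,[w])=(b,[A(b)^\top w]).$$
This map covers the identity of $X$ and comes from an odd map of spheres. Hence $\kappa^*\xi=\xi$ and $\kappa^*x=x$.

The two sections pull back to $(A(b)^\top w,0)$ and $(w,0)$. Neither involves $h$, and both lie in the first $U$ summands of $N\xi$. The remaining $L-1$ summands contribute their Euler class, so
$$\kappa^*\delta=x^{L-1}\delta',$$
where $\delta'\in H^{U-1}(X\times\mathbb{RP}^{L-1})$ is the difference class inside $U\xi$.

Since $x^L=0$ on $\mathbb{RP}^{L-1}$, this product depends only on the restriction of $\delta'$ to $X\times\{[e_1]\}$. That restriction is the difference class of the maps $A_1$ and $e_1$, and it equals $A_1^*\iota$. To see this, it suffices by naturality to take the identity of $S^{U-1}$. There the homotopy $(1-t)n+te_1$ has exactly one zero, at $n=-e_1$ and $t=\frac12$, and this zero is nondegenerate.

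Thus $\kappa^*\delta=(A_1^*\iota)\,x^{L-1}$. Comparing with the coefficient of $x^{L-1}$ in (7) gives $g^*y_{U-1}=A_1^*\iota$.

Finally, restrict $g$ to the stable summand $X$ of $X_+$. By cellular approximation, it factors through $P_{L-1}^{U-1}$. ∎

### D. Fewer Than $U/2$ Constraints

**Theorem 3.** *Let $1\le L<U/2$. Then $\nu(U,L)=U$ if $U\notin\{4,8\}$, and $\nu(U,L)\ge U-1$ if $U\in\{4,8\}$. On $\Sigma_{U,L}$, every safe action space of dimension below these values has error at least one for every tracking policy.*

*Proof.* Let $U\notin\{4,8\}$, and suppose that $\nu(U,L)\le U-1$.

For a unit vector $\theta\in\mathbb R^U$, let $A([\theta])$ consist of the first $L$ rows of the reflection $I-2\theta\theta^\top$. This matrix is constant on the subspace $\mathbb{RP}^{r-1}$ where $\theta_1=\dots=\theta_L=0$. It therefore defines a map
$$A:X=P_r^{U-1}\to V(U,L).$$
Its first row $e_1-2\theta_1\theta$ sends $\{\theta_1=0\}$ to $e_1$ and maps the open top cell homeomorphically onto $S^{U-1}\setminus\{e_1\}$. Hence $A_1^*\iota=y_{U-1}$.

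Lemma 3 gives a stable map $g:P_r^{U-1}\to P_{L-1}^{U-1}$. For $L-1\le j\le U-1$, set $c_j=1$ if $g^*y_j\ne0$, and $c_j=0$ otherwise. Then
$$c_{U-1}=1,\qquad c_j=0\quad\text{for }j<r.\tag{8}$$
Stable maps commute with Steenrod squares, so (1) gives
$$c_j=c_{j+i}\quad\text{if }\binom ji\text{ is odd and }L-1\le j\le j+i\le U-1.\tag{9}$$

*Case 1: $U$ is odd.* Take $j=(U-1)/2$, which satisfies $L-1\le j<r$. Equation (9) with $i=j$ gives $c_{U-1}=c_j=0$, contradicting (8).

*Case 2: $U$ is even and not a power of two.* Take $j_0=U/2-1$, which satisfies $L-1\le j_0<r$. Equation (9) gives $c_{U-2}=c_{j_0}=0$.

Let $2^k$ be the largest power of two dividing $U$, and put $j=U-1-2^k\ge j_0$. The last $k+1$ binary digits of $j$ are ones. By Lucas' theorem, $\binom j{2^k-1}$ and $\binom j{2^k}$ are both odd. Thus $c_{U-1}=c_j=c_{U-2}=0$, contradicting (8).

*Case 3: $U=2^k$ with $k\ge4$.* Now every $\binom{j_0}i$ with $0\le i\le j_0$ is odd. Hence $c_j=0$ for all $j\le U-2$. Let $\phi:X\to X$ be $g$ followed by the collapse $P_{L-1}^{U-1}\to P_r^{U-1}$. On reduced homology, $\phi$ is the projection onto the top class.

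We claim that this class is the image of a stable map from $S^{U-1}$. The endomorphism ring of the 2-completed suspension spectrum $\widehat X$ is a finitely generated module over the 2-adic integers $\mathbb Z_2$. In each of its finite quotients, the sequence $\phi^{n!}$ is eventually constant and idempotent. It therefore converges to an idempotent, which acts on homology as $\phi$ does. This idempotent splits off a summand $W$ of $\widehat X$ whose homology is spanned by the top class.

The homotopy groups of $W$ are finitely generated over $\mathbb Z_2$ and vanish in negative degrees. If $\pi_dW$ is the lowest nonzero one, the Hurewicz theorem gives $H_d(W)\cong\pi_dW/2\ne0$. Hence $d=U-1$, and the top class lies in the Hurewicz image of $\widehat X$. Since $\pi_{U-1}\widehat X/2\cong\pi^s_{U-1}X/2$, the claim follows.

Composing with $g$ gives a stable map $S^{U-1}\to P_{L-1}^{U-1}$ of odd degree on the top cell. Theorem 1 yields
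$$2^{k-1}+2\le U-L+1\le\rho(2^k).$$
This is false, since $\rho(16)=9$ and $\rho(2^k)\le2k+2<2^{k-1}+2$ for $k\ge5$.

It remains to treat $U\in\{4,8\}$. If $L=1$, then $\nu(U,1)\ge r=U-1$. If $L\ge2$, then (4) and Case 1 give $\nu(U,L)\ge\nu(U-1,L-1)=U-1$.

The statement about $\Sigma_{U,L}$ follows from Lemmas 1 and 2. ∎

**Example 2.** The system $\Sigma_{7,3}$ has seven inputs and four safe degrees of freedom. A lossless action space for it needs all seven coordinates.

### E. A Fixed Number of Safe Degrees of Freedom

Theorem 3 and (4) give $\nu(r+L,L)\ge2r-1$ whenever $L\ge r-1\ge1$. This leaves room for a construction with, say, $2r$ actions. The next theorem excludes every bound that depends only on $r$.

**Theorem 4.** *For every $r\ge2$, we have $\nu(r+L,L)\to\infty$ as $L\to\infty$. Thus, for each $m$ and all sufficiently large $L$, every $m$-dimensional safe action space for $\Sigma_{r+L,L}$ has error at least one for every tracking policy.*

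*Proof.* The sequence is nondecreasing by (4). Suppose that it is bounded by some $m$, where we may take $m\ge3$.

*Step 1: Equivariant maps on rotation groups.* Let $C_2$ act on $SO(U)$ by negating the first two rows. This action is free and commutes with the inclusions $Q\mapsto\operatorname{diag}(Q,1)$.

For $U>r$ and $Q\in SO(U)$, let $A(Q)$ be the last $U-r$ rows, and let $Q_1$ be the first row. Then $Q_1\in\ker A(Q)$. Because $r\ge2$, the action fixes $A(Q)$ and negates $Q_1$. Normalizing $h(A(Q),Q_1)$ therefore gives an equivariant map
$$SO(U)\to S^{m-1}\qquad\text{for every }U>r,\tag{10}$$
where the sphere carries the antipodal action. The maps for different $U$ need not be compatible.

*Step 2: Passing to the limit.* Let $K$ be the boundary of the cross-polytope in $\mathbb R^m$. Order the vertices $\pm e_i$ of each face by $i$. This makes $K$ a simplicial set with a free $C_2$-action whose realization is the antipodal sphere.

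Put $Y=\widehat K$. Each $R^{j+1}K$ is finite in every degree. By (2), the set $Y_n$ of $n$-simplices is a closed subset of a product of finite sets. It is therefore compact and Hausdorff, and the face maps, degeneracy maps and involution are continuous.

Let $Z$ be the singular simplicial set of $SO=\bigcup_USO(U)$. Every finite invariant simplicial subset $Z'\subset Z$ lies in the singular set of some $SO(U)$. From (10) we obtain an equivariant map $Z'\to\operatorname{Sing}|Y|$. The lifting property, applied to $Y\to\operatorname{Sing}|Y|$, gives an equivariant map $Z'\to Y$.

Now consider the compact space $\prod_{\sigma\in Z}Y_{\dim\sigma}$. For each $Z'$, the elements that restrict to an equivariant simplicial map on $Z'$ form a nonempty closed subset. Finite unions of such $Z'$ are again finite and invariant, so these subsets have the finite intersection property. A point in their intersection is an equivariant map
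$$\varphi:Z\to Y.$$

*Step 3: The contradiction.* By Bott periodicity, $SO$ is a connected infinite loop space, and its fundamental group is $\mathbb Z/2$. Theorem 2 shows that the based mapping space from $Z$ to $Y$ is weakly contractible. Hence the inclusion of constant maps
$$Y\to\operatorname{Map}(Z,Y)$$
is a weak equivalence of Kan complexes. It is equivariant for the conjugation action, and $\varphi$ is a fixed vertex of its target.

Let $EC_2$ be a free contractible $C_2$-simplicial set. By the lifting property, the constant map from $EC_2$ to $\varphi$ yields an equivariant map $EC_2\to Y$. The projection $EC_2\times_{C_2}Y\to BC_2$ thus has a section, so the pullback of $x^m$ is nonzero.

On the other hand, $K\to Y$ is an equivariant homology isomorphism. Therefore
$$H^m(EC_2\times_{C_2}Y)\cong H^m(EC_2\times_{C_2}K)\cong H^m(\mathbb{RP}^{m-1})=0,$$
a contradiction. ∎

**Remark 2.** In particular, stably trivial real bundles of rank two over closed manifolds can require arbitrarily many spanning sections.

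## V. Practical Implementation

The bounds of Theorem 3 are attained by elementary linear constructions. Let $\Pi=I-J^\dagger J$ be the orthogonal projector onto $\ker J$. It is continuous under Assumption 1.

**Proposition 1.** *Every system satisfying Assumption 1 has a lossless linear action space of dimension $U$. Dimension $U-1$ suffices if $U\in\{4,8\}$, and dimension one suffices if $r=1$.*

*Proof.* It is enough to find a continuous $B$ with $BB^\top=\Pi$. Its range is then $\ker J$, and the policy $\pi(s,v)=B(s)^\top v$ has error zero.

In general, take $B=\Pi$. If $r=1$, take the normalized vector of signed maximal minors of $J$.

If $U\in\{4,8\}$, identify $\mathbb R^U$ with the quaternions or the octonions. Let $n(s)$ be the normalized first row of $J(s)$. Let $T(s)$ have as columns the products of $n(s)$ with the $U-1$ imaginary units. These columns form an orthonormal basis of $n(s)^\perp$. Since $\Pi n=0$, the matrix $B=\Pi T$ satisfies $BB^\top=\Pi(I-nn^\top)\Pi=\Pi$. ∎

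Combining Proposition 1 with Theorems 3 and 4 gives the main result.

**Corollary 1.** *For $1\le L<U/2$, we have $m^*(U,L)=U-1$ if $U\in\{4,8\}$, and $m^*(U,L)=U$ otherwise. For fixed $r$, the sequence $m^*(r+L,L)$ is bounded in $L$ if and only if $r=1$.*

**Remark 3.** The projector is the output of the smooth-basis algorithm of [1] when the reference matrix is $I_U$ and a thin SVD is used. For $L<U/2$ and $U\notin\{4,8\}$, no reference matrix with fewer columns works for all systems, even if it may depend continuously on the state.

## VI. Extensions

### A. Fully Actuated Robots with Moving Targets

Liu et al. also treat environments in which part of the state cannot be controlled [1, Sec. VI-A]. Consider a fully actuated robot $\dot q=u$ with $q\in\mathcal Q\subset\mathbb R^U$. Let $z$ be an observed target with arbitrary autonomous dynamics, and impose the constraint $F(q)-z=0$. Then $\mathcal M\cong\mathcal Q$ and $J=DF(q)$.

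For a single fixed target, $r+1$ actions suffice, as recalled in Section II. This fails when one action space must serve all targets.

**Proposition 2.** *In each of the following cases, there are a compact domain $\mathcal Q$ and a polynomial map $F$ of degree two that satisfy Assumption 1 and have the stated index.*

*(a) For any $r\ge2$ and any $m$, we can have $\nu(DF)>m$ with $r$ safe degrees of freedom.*

*(b) If $L\ge2$, $2^{L-1}$ divides $U$, and $U-L\ge\rho(U)$, we can have $\nu(DF)=U$.*

*Proof.* (a) By Theorem 4, choose $k$ with $\nu(r+k,k)>m$. Let $q=(A,p)$, where $A\in\mathbb R^{k\times(r+k)}$ satisfies $\|AA^\top-I\|_F\le\frac12$ and $p\in\mathbb R^{r+k}$ satisfies $\|p\|\le1$. Set
$$F(A,p)=(A,Ap).$$
The derivative $(\dot A,\dot p)\mapsto(\dot A,\dot Ap+A\dot p)$ is onto, with kernel $\{0\}\times\ker A$. Restricting to $p=0$ and $AA^\top=I$ gives the bound.

(b) We use the standard Clifford matrices. Let $H=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $D=\operatorname{diag}(1,-1)$, and define $U\times U$ matrices
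$$E_i=D^{\otimes(i-1)}\otimes H\otimes I\quad(i<L),\qquad E_L=D^{\otimes(L-1)}\otimes I.$$
They are symmetric and orthogonal, and they anticommute pairwise. Set $F_i(q)=\frac12q^\top E_iq$ on the shell $\frac12\le\|q\|\le2$. The rows $E_iq$ of $DF$ are orthogonal and have length $\|q\|$.

On the unit sphere, the first row is a map of degree $\pm1$. If $\nu(DF)\le U-1$, Lemma 3 gives a stable map $S^{U-1}\to P_{L-1}^{U-1}$ of odd degree on the top cell. Since $U$ is even, Theorem 1 gives $U-L+1\le\rho(U)$, contrary to the hypothesis. ∎

In (a), the kernel is constant on each level set of $F$. Every fixed target therefore needs only $r$ actions, and the whole obstruction comes from varying the target. Part (b) applies already for $U=6$ and $L=2$.

### B. Cable-Suspended Loads

The obstruction also arises from forces in three-dimensional space. Consider a point load of unit mass held by $U$ cables:
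$$\ddot p=\sum_{i=1}^Uu_iz_i-\gamma e_3,\qquad l=\dot p.$$
The inputs are the tensions, and $\gamma>0$ is gravity. The unit directions $z_i$ are uncontrolled states set by the carriers. We ignore collisions between cables. Here $J=[z_1\ \cdots\ z_U]$, and the safe directions are the $U-3$ internal forces.

**Proposition 3.** *Let $U\ge6$ and $U\ne9$. Suppose that the directions range over all rank-three configurations in an open cone around the vertical, however narrow. Then $\nu(J)\ge U-1$.*

*Proof.* Let $W\in\mathbb R^{2\times U}$ have orthonormal rows that are orthogonal to the all-ones vector $\mathbf 1$. These matrices form a copy of $V(U-1,2)$. With $w_i$ the columns of $W$, put
$$d_i=\|(\epsilon w_i,1)\|,\qquad z_i=(\epsilon w_i,1)/d_i.$$
For small $\epsilon>0$, these configurations lie in the cone and have rank three. Moreover,
$$\ker J=\operatorname{diag}(d)\,(\mathbf 1^\perp\cap\ker W).$$
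Hence $\nu(J)\ge\nu(U-1,2)=U-1$ by Theorem 3. ∎

On this family, $u_0$ tends uniformly to $\gamma\mathbf 1/U$ as $\epsilon\to0$, so small goals are compatible with positive tensions. Six cables thus have three internal forces but need at least five action coordinates. If the carriers hover at the configuration given by Lemma 1, the state never changes and the tracking error persists for all time.

### C. Inequality Constraints

With additional inequalities $k(s)\le0$, ATACOM uses the kernel of
$$J_u=\begin{bmatrix}Dk\,G&\Lambda(\mu)\\J&0\end{bmatrix},$$
where $\Lambda(\mu)$ is the nonnegative diagonal matrix of slack dynamics. Suppose that $J_u$ has full row rank on the feasible set.

Replacing $\Lambda$ by $\Lambda+tI$ for $0\le t\le1$ preserves full row rank. At $t=1$, dropping the slack coordinates identifies the kernel with $\ker J$. By homotopy invariance of vector bundles, $\ker J_u\cong\ker J$ over the feasible set.

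The choice of slack dynamics therefore has no effect on the index. Our lower bounds remain valid as long as the inequalities do not exclude the states used in the proofs.

## VII. Discussions and Conclusions

### A. Connections to Control Barrier Functions

A safety filter in the style of control barrier functions [24] returns the safe control closest to a reference input $u_{\rm ref}\in\mathbb R^U$. With equality constraints alone, this control is $u_0+\Pi u_{\rm ref}$. A tangent-space method appears more economical, since it asks the agent for only $U-L$ numbers. Corollary 1 shows that this advantage cannot be guaranteed globally. For $L<U/2$ and $U\notin\{4,8\}$, the filter already has the optimal worst-case action dimension.

### B. Limitations

We have not determined $m^*(U,L)$ for $L\ge U/2$ and $r\ge2$. In that range we prove $2r-1\le m^*(U,L)\le U$, together with divergence for fixed $r$. The compactness argument in Theorem 4 gives no rate.

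The bounds concern the worst system and the worst state. They do not say how often a learner visits that state, and a particular robot may need fewer actions. For instance, $r$ actions suffice on a contractible operating region. Continuity is also essential. If both the action map and the policy may be discontinuous, any pointwise choice of basis uses $r$ actions.

### C. Conclusions

Equality constraints reduce the number of safe control directions, but they need not reduce the dimension of a lossless action space. With fewer than $U/2$ constraints, the worst-case saving is one coordinate for $U\in\{4,8\}$ and none otherwise. Two safe degrees of freedom can require arbitrarily many action coordinates. A general extension of ATACOM to equality constraints that keeps every safe direction must therefore use redundant actions, restrict the operating region, or allow discontinuities.

## References

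[1] P. Liu, H. Bou-Ammar, J. Peters, and D. Tateo, "Safe reinforcement learning on the constraint manifold: Theory and applications," *IEEE Trans. Robotics*, 2025. arXiv:2404.09080.

[2] P. Liu, D. Tateo, H. Bou-Ammar, and J. Peters, "Robot reinforcement learning on the constraint manifold," *Conf. on Robot Learning*, 2021.

[3] P. Magliano, P. Liu, J. Peters, D. Tateo, and R. Camoriano, "Directional constraints for efficient exploration in safe reinforcement learning," arXiv:2607.12784, 2026.

[4] R. H. Byrd and R. B. Schnabel, "Continuity of the null space basis and constrained optimization," *Math. Programming*, vol. 35, 1986.

[5] W. C. Rheinboldt, "On the computation of multi-dimensional solution manifolds of parametrized equations," *Numer. Math.*, vol. 53, 1988.

[6] M. A. Kervaire and J. W. Milnor, "Groups of homotopy spheres: I," *Ann. of Math.*, vol. 77, 1963.

[7] R. G. Swan, "Vector bundles and projective modules," *Trans. Amer. Math. Soc.*, vol. 105, 1962.

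[8] A. Asok, M. Opie, B. Shin, and T. Syed, "Efficient generation of projective modules: a motivic view," arXiv:2510.13687, 2025.

[9] M. Raynaud, "Modules projectifs universels," *Invent. Math.*, vol. 6, 1968.

[10] B. Williams and W. S. Gant, "Free summands of stably free modules," arXiv:2409.15445, 2024.

[11] J. Nicholson, "Stably free modules and stabilisation depth of 2-complexes and 4-manifolds," arXiv:2612.17812, 2026.

[12] P. E. Conner and E. E. Floyd, "Fixed point free involutions and equivariant maps," *Bull. Amer. Math. Soc.*, vol. 66, 1960.

[13] R. Tanaka, "On the index and co-index of sphere bundles," *Kyushu J. Math.*, vol. 57, 2003.

[14] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[15] I. M. James, *The Topology of Stiefel Manifolds*. Cambridge Univ. Press, 1976.

[16] N. E. Steenrod and J. H. C. Whitehead, "Vector fields on the n-sphere," *Proc. Nat. Acad. Sci. USA*, vol. 37, 1951.

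[17] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, 1962.

[18] M. F. Atiyah, "Thom complexes," *Proc. London Math. Soc.*, vol. 11, 1961.

[19] M. C. Crabb, *Z/2-Homotopy Theory*. Cambridge Univ. Press, 1980.

[20] H. Miller, "The Sullivan conjecture on maps from classifying spaces," *Ann. of Math.*, vol. 120, 1984.

[21] C. A. McGibbon, "A note on Miller's theorem about maps out of classifying spaces," *Proc. Amer. Math. Soc.*, vol. 124, pp. 3241–3245, 1996.

[22] D. Sullivan, "Genetics of homotopy theory and the Adams conjecture," *Ann. of Math.*, vol. 100, 1974.

[23] A. K. Bousfield and D. M. Kan, *Homotopy Limits, Completions and Localizations*, Lecture Notes in Math. 304. Springer, 1972.

[24] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conf.*, 2019.
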